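# A short existence proof for differential inverse quasi-variational inequalities in finite dimensional spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main existence theorem of Li, Xiao, Huang and Cho for differential inverse quasi-variational inequalities. Under their Lipschitz, strong monotonicity and smallness conditions, one estimate turns the problem into an ordinary differential equation covered by the Picard–Lindelöf theorem. The proof uses neither differential inclusions nor selection theorems, removes two of the hypotheses, and also gives uniqueness and regularity. We then show that their convergence theorem for the Euler scheme is false as stated, and prove it under an additional convexity condition. Their second existence theorem, for convex solution sets of linear growth, follows as a corollary.

**Keywords:** Differential inverse quasi-variational inequality, Carathéodory weak solution, contraction, Euler scheme.

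**2020 MSC:** 49J40, 34A12, 47H10.

## 1. Introduction

Inverse variational inequalities, which go back to He and Liu [6], impose the constraint on the value of a mapping instead of on its argument. In the quasi-variational version, the constraint set also moves with the unknown (see [2]). Let $h,F:\mathbb R^n\to\mathbb R^n$, and let $K:\mathbb R^n\rightrightarrows\mathbb R^n$ have nonempty closed convex values. For $q\in\mathbb R^n$, we write $S(q)$ for the set of all $u\in\mathbb R^n$ such that

$$q+F(u)\in K(u),\qquad \langle h(u),\,y-q-F(u)\rangle\ge0,\quad\forall y\in K(u). \tag{1.1}$$

Pang and Stewart [10] developed the theory of differential equations coupled with variational inequalities, and Li, Wang and Huang [7] treated the coupling with an inverse variational inequality. Li, Xiao, Huang and Cho [8] then introduced the differential inverse quasi-variational inequality (DIQVI)

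$$\begin{cases}\dot x(t)=f(t,x(t))+B(t,x(t))u(t),\\ u(t)\in S(G(t,x(t))),\qquad t\in[0,T],\\ x(0)=x_0,\end{cases} \tag{1.2}$$

where $\Omega=[0,T]\times\mathbb R^m$ and $(f,B,G):\Omega\to\mathbb R^m\times\mathbb R^{m\times n}\times\mathbb R^n$.

Their main existence result, [8, Theorem 3.2], solves (1.2) under Lipschitz, strong monotonicity and smallness conditions. Its proof, the only one known to us, has four stages:

1. A theorem of Li and Zou [9] gives unique solvability of (1.1).
2. An associated set-valued vector field is shown to be upper semicontinuous.
3. An existence theorem for differential inclusions produces $x$.
4. A measurable selection theorem recovers $u$.

We prove the first stage directly, keeping track of the parameter $q$. The same estimate then shows that $S$ is a Lipschitz function on $G(\Omega)$, and the Picard–Lindelöf theorem replaces the other three stages.

The ingredients have clear precedents. Unique solvability for fixed $q$ is due to Li and Zou [9]. The projection estimate used below appears in Dey and Reich [5, Lemma 3.1 and Theorem 3.2], who treat the case where $h$ is the identity. Obtaining dependence on a parameter from a projection contraction goes back to Dafermos [4], and Pang and Stewart [10] convert suitable differential variational inequalities into Lipschitz differential equations. Our observation is that the hypotheses of [8, Theorem 3.2] already permit this conversion.

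We also treat the two other theorems of [8]. The convergence theorem [8, Theorem 4.2] cannot be proved as stated, because it has a one-dimensional counterexample. We prove it with one additional convexity hypothesis, and deduce the second existence theorem [8, Theorem 3.6] in full.

Section 2 collects the elementary facts that we need. Section 3 proves the main theorem. Section 4, which is independent of that proof, deals with the Euler scheme.

## 2. Preliminaries

**Definition 2.1.** The mapping $h$ is *strongly monotone* with constant $\lambda>0$, and $(F,h)$ is a *$\mu$-strongly monotone couple* with $\mu>0$, if, respectively,

$$\langle h(u)-h(v),u-v\rangle\ge\lambda\|u-v\|^2,\qquad \langle F(u)-F(v),h(u)-h(v)\rangle\ge\mu\|u-v\|^2$$

for all $u,v\in\mathbb R^n$.

**Definition 2.2.** A *Carathéodory weak solution* of (1.2) is a pair $(x,u)$, with $x$ absolutely continuous, $u$ integrable and $x(0)=x_0$, that satisfies the first two lines of (1.2) for almost all $t$.

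The projection $P_C$ onto a nonempty closed convex set $C\subset\mathbb R^n$ is characterized by

$$y=P_Cz\iff y\in C\ \text{ and }\ \langle y-z,\,y'-y\rangle\ge0,\quad\forall y'\in C. \tag{2.1}$$

**Lemma 2.3.** *The mapping $I-P_C$ is nonexpansive.*

*Proof.* Put $d=P_Cz-P_Cw$. Adding the inequalities (2.1) for $z$ and for $w$ gives $\langle z-w-d,d\rangle\ge0$. Hence $\|z-w\|^2\ge\|z-w-d\|^2+\|d\|^2$. ∎

**Lemma 2.4** (Picard–Lindelöf; see [11, Chapter 2]). *Let $V:\Omega\to\mathbb R^m$ be Lipschitz on bounded sets, with $\|V(t,x)\|\le c(1+\|x\|)$ for some constant $c$. Then the problem $\dot x=V(t,x)$, $x(0)=x_0$ has exactly one $C^1$ solution on $[0,T]$.*

## 3. Existence and uniqueness of solutions to the DIQVI

As in [8], we use the following hypotheses:

- **(A)** $f$, $B$ and $G$ are Lipschitz continuous on $\Omega$.
- **(B)** $f$ and $B$ are bounded on $\Omega$.

Define

$$\phi_q(u)=u-h(u)-(I-P_{K(u)})\big(q+F(u)-h(u)\big).$$

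The equation $\phi_q(u)=u$ says that $q+F(u)=P_{K(u)}(q+F(u)-h(u))$. By (2.1), therefore,

$$u\in S(q)\iff \phi_q(u)=u. \tag{3.1}$$

**Theorem 3.1.** *Let $(f,B,G)$ satisfy (A) and (B), and let $K$ have nonempty closed convex values. Let $h$ and $F$ be Lipschitz continuous with constants $\alpha$ and $\beta$, let $h$ be strongly monotone with constant $\lambda$, and let $(F,h)$ be a $\mu$-strongly monotone couple. Suppose that there is $k>0$ such that:*

1. *$\|P_{K(u)}z-P_{K(v)}z\|\le k\|u-v\|$ for all $u,v\in\mathbb R^n$ and all $z$ in the set $\{q+F(y)-h(y):y\in\mathbb R^n,\ q\in G(\Omega)\}$;*
2. *$\kappa:=(1-2\lambda+\alpha^2)^{1/2}+(\beta^2-2\mu+\alpha^2)^{1/2}+k<1$.*

*Then the DIQVI (1.2) has a solution with $x$ of class $C^1$ and $u$ Lipschitz continuous, which satisfies (1.2) at every $t\in[0,T]$. It is the only Carathéodory weak solution, up to changing $u$ on a null set.*

*Proof.* Expanding squares shows that $I-h$ and $F-h$ are Lipschitz with constants

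$$a=(1-2\lambda+\alpha^2)^{1/2},\qquad b=(\beta^2-2\mu+\alpha^2)^{1/2},$$

respectively. Let $u,v\in\mathbb R^n$ and $q,p\in G(\Omega)$. Put $z=q+F(u)-h(u)$ and $w=p+F(v)-h(v)$. Then

$$\begin{aligned}\phi_q(u)-\phi_p(v)={}&\big[(I-h)(u)-(I-h)(v)\big]-\big[(I-P_{K(u)})z-(I-P_{K(u)})w\big]\\&+\big[P_{K(u)}w-P_{K(v)}w\big].\end{aligned}$$

The first bracket has norm at most $a\|u-v\|$. By Lemma 2.3, the second has norm at most $\|z-w\|\le b\|u-v\|+\|q-p\|$. By condition 1, the third has norm at most $k\|u-v\|$. Thus

$$\|\phi_q(u)-\phi_p(v)\|\le\kappa\|u-v\|+\|q-p\|. \tag{3.2}$$

With $p=q$, this says that $\phi_q$ is a contraction of $\mathbb R^n$. By Banach's fixed point theorem and (3.1), $S(q)$ consists of one point $s(q)$. With $u=s(q)$ and $v=s(p)$, the estimate (3.2) gives

$$\|s(q)-s(p)\|\le\frac{\|q-p\|}{1-\kappa}. \tag{3.3}$$

So $U=s\circ G$ is Lipschitz on $\Omega$, and (1.2) reads

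$$\dot x=V(t,x),\qquad x(0)=x_0,\qquad u(t)=U(t,x(t)),\qquad\text{where }V=f+BU.$$

By (A) and (B), $V$ is Lipschitz on bounded sets and has linear growth. Lemma 2.4 gives a unique $C^1$ solution $x$, and $u=U(\cdot,x(\cdot))$ is Lipschitz.

Finally, any Carathéodory weak solution $(\tilde x,\tilde u)$ satisfies $\tilde u(t)=U(t,\tilde x(t))$ almost everywhere. Hence $\tilde x(t)=x_0+\int_0^tV(\tau,\tilde x(\tau))\,d\tau$, so $\tilde x$ is $C^1$ and equals $x$. ∎

**Remark 3.2.** Conditions 1 and 2 are conditions (i) and (iii) of [8, Theorem 3.2]. That theorem asserts only existence. It assumes in addition that $K$ is continuous and that, for some $\rho>0$,

$$\sup\{\|u\|:u\in S(q)\}\le\rho(1+\|q\|),\quad\forall q\in G(\Omega). \tag{3.4}$$

Theorem 3.1 therefore contains it. Moreover, (3.3) shows that (3.4) follows from the other hypotheses. This settles, in the setting of that theorem, the question in [8, Remark 3.7] of when (3.4) holds.

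## 4. The Euler method for the DIQVI

Let $l=T/N$, $t_i=il$ and $x^{l,0}=x_0$. We consider iterates satisfying, for $0\le i<N$,

$$x^{l,i+1}=x^{l,i}+l\big[f(\xi^{l,i})+B(\eta^{l,i})u^{l,i+1}\big],\qquad u^{l,i+1}\in S(G(\zeta^{l,i})). \tag{4.1}$$

Here $\xi^{l,i},\eta^{l,i},\zeta^{l,i}$ are any points of $[t_i,t_{i+1}]\times[x^{l,i},x^{l,i+1}]$, the second factor being a line segment. The scheme of [8] is the choice

$$\xi^{l,i}=\big(t_{i+1},\theta x^{l,i}+(1-\theta)x^{l,i+1}\big),\qquad\eta^{l,i}=(t_i,x^{l,i}),\qquad\zeta^{l,i}=(t_{i+1},x^{l,i+1}),$$

with $\theta\in[0,1]$. The *explicit scheme* takes all three points equal to $(t_i,x^{l,i})$.

Let $\hat x^l$ be the piecewise linear interpolant of the points $x^{l,i}$, and let $\hat u^l=u^{l,i+1}$ on $(t_i,t_{i+1}]$. For a matrix $E\in\mathbb R^{n\times n}$, we consider the condition that, for some $C>0$ and all small $l$,

$$\|Eu^{l,i+1}-Eu^{l,i}\|\le lC,\qquad1\le i<N. \tag{4.2}$$

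It is asserted in [8, Theorem 4.2] that $(\hat x^l,\hat u^l)$ has a subsequence converging, uniformly in the first component and weakly in $L^2$ in the second, to a Carathéodory weak solution. The hypotheses there are:

- (A), (B) and (3.4), with $S(q)\neq\emptyset$ on $G(\Omega)$;
- $h$ is bounded and continuous;
- $K$ is continuous and of linear growth;
- a closure condition: if $u_j\rightharpoonup u$, $g(u_j)\to g(u)$ uniformly and $g(u_j)\in K(u_j)$, then $g(u)\in K(u)$;
- $F(u)=\psi(Eu)$ with $\psi$ bounded and Lipschitz, and (4.2) holds.

**Example 4.1.** These hypotheses do not suffice. Take $m=n=1$, $x_0=0$, $f=G=0$, $B=1$, $E=0$, $\psi=0$, and

$$K(u)\equiv[-1,1],\qquad h(u)=\frac{u^2-1}{u^2+1}.$$

Then $G(\Omega)=\{0\}$ and

$$S(0)=\{u:h(u)y\ge0\ \text{ for all }y\in[-1,1]\}=\{-1,1\}.$$

All the listed hypotheses hold; the closure condition holds because $K$ is a fixed closed set. The iterates $u^{l,i}=(-1)^i$ satisfy (4.1), with $x^{l,i}\in\{0,-l\}$. Thus $\hat x^l\to0$ uniformly. The bounded derivatives $\hat u^l$ of $\hat x^l$ therefore tend weakly to $0$. Since $0\notin S(0)$, no subsequence converges to a solution.

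The step of [8] that fails is its equation (4.7), where a weak limit is passed through the nonlinear mapping $h$. The repair below uses the classical convergence argument for differential inclusions (see [1, Chapter 1]).

Continuity of $K$ means upper and lower semicontinuity. The next lemma is the closedness argument of [8, Lemma 3.1], which we include for completeness.

**Lemma 4.2.** *Let $h$, $F$ and $K$ be continuous. If $q_j\to q$, $u_j\to u$ and $u_j\in S(q_j)$, then $u\in S(q)$.*

*Proof.* Since $K$ is upper semicontinuous with closed values, $q+F(u)\in K(u)$. Given $y\in K(u)$, lower semicontinuity provides $y_j\in K(u_j)$ with $y_j\to y$. Now pass to the limit in $\langle h(u_j),y_j-q_j-F(u_j)\rangle\ge0$. ∎

**Theorem 4.3.** *Assume (A), (B) and (3.4), and let iterates satisfying (4.1) be given for a sequence of step sizes $l\to0$.*

*(a) Along a subsequence, $\hat x^l\to x$ uniformly and $\hat u^l\rightharpoonup u$ in $L^2$.*

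*(b) Suppose also that $h$, $F$ and $K$ are continuous, that (4.2) holds, and that*

$$S(q)\cap\{v:Ev=w\}\ \text{ is convex (possibly empty) for all }q\in G(\Omega),\ w\in\mathbb R^n. \tag{4.3}$$

*Then every such limit $(x,u)$ is a Carathéodory weak solution of the DIQVI (1.2).*

*Proof.* (a) Put $\delta_i=\|x^{l,i+1}-x^{l,i}\|$. By (A), (B) and (3.4), there is a constant $c$, independent of $l$ and $i$, such that

$$\|u^{l,i+1}\|\le c(1+\|x^{l,i}\|+\delta_i),\qquad\delta_i\le lc(1+\|x^{l,i}\|+\delta_i).$$

For $lc\le1/2$, we get $\delta_i\le2lc(1+\|x^{l,i}\|)$, and hence $1+\|x^{l,i}\|\le(1+\|x_0\|)e^{2cT}$. So the functions $\hat u^l$ are uniformly bounded, and the functions $\hat x^l$ are uniformly bounded with a common Lipschitz constant. The Arzelà–Ascoli theorem and weak compactness in $L^2$ give the subsequence.

(b) Regard $\xi^l,\eta^l,\zeta^l$ as step functions of $t$. Along the subsequence, each converges uniformly to $t\mapsto(t,x(t))$. In the identity

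$$\hat x^l(t)=x_0+\int_0^t\big[f(\xi^l)+B(\eta^l)\hat u^l\big]\,d\tau,$$

the functions $f(\xi^l)$ and $B(\eta^l)$ converge uniformly, while $\hat u^l$ is bounded and converges weakly. Therefore

$$x(t)=x_0+\int_0^t\big[f(\tau,x(\tau))+B(\tau,x(\tau))u(\tau)\big]\,d\tau.$$

It remains to show that $u(t)\in S(G(t,x(t)))$ almost everywhere. Consider the polygon through the points $(t_i,Eu^{l,i})$, $1\le i\le N$, taken constant on $[0,t_1]$. By (4.2), it is $C$-Lipschitz and lies within $lC$ of $E\hat u^l$. By the Arzelà–Ascoli theorem, along a further subsequence $l_\nu$ the functions $E\hat u^{l_\nu}$ converge uniformly on $(0,T]$ to some $w(\cdot)$. For $t\in(0,T]$, put

$$D(t)=S(G(t,x(t)))\cap\{v:Ev=w(t)\}.$$

This set is convex by (4.3). By Lemma 4.2, it is closed and contains every cluster point of the bounded sequence $\hat u^{l_\nu}(t)$. Hence it is nonempty, and $\operatorname{dist}(\hat u^{l_\nu}(t),D(t))\to0$.

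Mazur's lemma says that the weak limit of a sequence is a strong limit of convex combinations of its terms [3, Corollary 3.8]. So there are $v_j\in\operatorname{conv}\{\hat u^{l_\nu}:\nu\ge j\}$ converging to $u$ in $L^2$ and, after extraction, almost everywhere. Since the distance to a convex set is a convex function,

$$\operatorname{dist}(v_j(t),D(t))\le\sup_{\nu\ge j}\operatorname{dist}(\hat u^{l_\nu}(t),D(t))\longrightarrow0.$$

Thus $u(t)\in D(t)$ for almost all $t$. ∎

**Corollary 4.4** ([8, Theorem 3.6]). *Assume (A), (B) and (3.4), and let $h$, $F$ and $K$ be continuous. Suppose that, for each $q\in G(\Omega)$, the set $S(q)$ is convex and $\phi_q$ maps some nonempty compact convex set continuously into itself. Then the DIQVI (1.2) has a Carathéodory weak solution.*

*Proof.* By Brouwer's fixed point theorem and (3.1), $S(q)\ne\emptyset$ for all $q\in G(\Omega)$. So the explicit scheme can be run for every $l$. Apply Theorem 4.3 with $E=0$. ∎

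**Remark 4.5.** Condition (4.3) holds if the sets $S(q)$ are convex, and it always holds if $E$ is invertible. In both cases [8, Theorem 4.2] is valid, without its closure condition or its boundedness assumptions on $h$ and $\psi$.

Condition (4.3) cannot be weakened if the conclusion is to hold for all data $(f,B,G)$. Suppose that one of the closed sets in (4.3) is not convex. It then contains two points whose midpoint is not in $S(q)$. Take $m=n$, $f=0$, $B=I$ and $G\equiv q$, and let $u^{l,i}$ alternate between these two points. Then (4.1) and (4.2) hold, but $\hat u^l$ converges weakly to the midpoint.
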